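# MATCHING EVERY SQUARED ERROR RISK FUNCTION: THE RELATIVE EFFICIENCY OF TWO REGULAR PARAMETRIC MODELS

Claude

*Autonomous unpublished manuscript*

Two regular parametric models with a common compact convex parameter set are compared under squared error loss. Let $N(n)$ be the number of observations from the first needed to match, at every parameter point, the risk of an arbitrary estimator based on $n$ observations from the second. It is shown that $N(n)/n$ converges to the supremum of the ratio of the Rényi divergences of the two models, taken over pairs of parameter points and over orders between $1/2$ and $2$. The same formula holds for a finite parameter set when the distributions are distinct and their $\chi^2$ distances are finite.

*AMS subject classifications.* Primary 62B15; secondary 62F12, 62C15, 62B10.

*Key words and phrases.* Relative efficiency, superefficient estimators, constrained risk inequality, comparison of experiments, Rényi divergence.

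## 1. Introduction.

Two ways of observing a parameter are usually compared by the ratio of their Fisher informations. This ratio concerns the asymptotic variances of regular estimators. It says nothing directly about superefficient estimators such as those studied by Le Cam (1953).

Brown and Low (1996) showed that superefficiency is controlled by a different quantity, $I=\int p_\theta^2/p_{\theta'}$. If the squared error risk at $\theta'$ is at most $\varepsilon^2$, then the risk at $\theta$ is at least $(|\theta-\theta'|-\varepsilon\sqrt I)_+^2$. They also observed that $I$ is multiplicative over independent observations. Thus $\ln I$, like Fisher information, is proportional to the sample size. This suggests a question. What is the relative efficiency of two models if *every* estimator has to be matched, and do two point quantities such as $I$ determine it?

Let $\mathcal P=\{p_\theta\}$ and $\mathcal Q=\{q_\theta\}$ be families of densities indexed by $\Theta\subset\mathbb R^k$, and put $R(\theta,\delta)=E_\theta|\delta-\theta|^2$. Write $\mathcal P^N\succeq\mathcal Q^n$ if for every estimator $\gamma$ based on $n$ independent observations from $\mathcal Q$ there is an estimator $\delta$ based on $N$ independent observations from $\mathcal P$ with

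$$R(\theta,\delta)\le R(\theta,\gamma)\qquad\text{for all }\theta\in\Theta. \tag{1.1}$$

No remainder term is allowed. Let $N(n)$ be the least such $N$. The Rényi divergence of order $\alpha$ is

$$D^P_\alpha(\theta,\theta')=\frac1{\alpha-1}\ln\int p_\theta^\alpha p_{\theta'}^{1-\alpha},$$

so that $D_2=\ln I$, and $D_1$ is the Kullback–Leibler divergence. Our main result is that if $\Theta$ is compact and convex and both families are regular in the sense of Section 2, then

$$\lim_{n\to\infty}\frac{N(n)}n=\rho,\qquad \rho=\sup_{\theta\ne\theta'}\ \sup_{1/2\le\alpha\le2}\frac{D^Q_\alpha(\theta,\theta')}{D^P_\alpha(\theta,\theta')}<\infty. \tag{1.2}$$

The closest earlier work concerns the order of Blackwell (1953), which requires risks to be matched in all decision problems. Mu, Pomatto, Strack and Tamuz (2021) treated two parameter points and bounded likelihood ratios. They proved that, generically, Blackwell dominance in large samples is equivalent to dominance of the Rényi divergences of all orders. Farooq, Fritz, Haapasalo and Tomamichel (2024) and Haapasalo (2026) treated finitely many parameter points, where divergences involving several points at once are needed. For a single prior and decision problem on a finite set, see Moscarini and Smith (2002).

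For finite $\Theta$ the results on Blackwell dominance give sufficient conditions for (1.1). Formula (1.2) has the same form as their conversion rates, but it holds for a continuum of parameters, it involves only pairs of points, and it stops at the order of the Brown–Low information. The difference can be large. No number of normal observations dominates one Poisson observation in Blackwell's sense, or conversely, whereas (1.2) is finite in both directions.

Section 2 contains the two point inequalities, including the bound $N(n)\ge\rho n$. These rest on known ideas, and the main contribution is the converse. Section 3 shows that larger Fisher information already gives (1.1) on small parameter sets, and on all of $\Theta$ for large $n$ if exponentially small risks need not be matched. Section 4 deals with those risks and proves (1.2). Examples are given in Section 5, and finite parameter sets are treated in Section 6.

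## 2. Two point inequalities.

Until Section 6, $\Theta$ is compact and convex with nonempty interior. A family $\mathcal P$ is called *regular* if:

(i) for each $x$, $p_\theta(x)$ is positive and continuously differentiable on $\Theta$;

(ii) $\sup_\theta E_\theta G^6<\infty$, where $G(x)=\sup_{\theta,\theta'}(p_\theta(x)+|\nabla p_\theta(x)|)/p_{\theta'}(x)$;

(iii) the distributions are distinct and the Fisher information matrix $J_P(\theta)$ is everywhere nonsingular.

A block of independent observations from a regular family again forms a regular family. We write $P_\theta$ and $Q_\theta$ for the laws of samples from the two families, and $E_\theta$ for either expectation. The letters $c,C$ denote positive constants which may change from line to line. These constants, and all $o(\cdot)$ terms, are uniform in the parameter points and in the estimator to be matched.

We use the standard facts that $D_\alpha$ is nondecreasing in $\alpha$, that it is not increased by processing the data, and that $(1-\alpha)D_\alpha(\theta,\theta')=\alpha D_{1-\alpha}(\theta',\theta)$ for $0<\alpha<1$; see van Erven and Harremoës (2014). By the last of these, $D^Q_\alpha\le\rho D^P_\alpha$ for all $0<\alpha\le2$.

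**LEMMA 1.** *Let $\mathcal P$ be regular. Let $\mathcal K$ be the closure of the set of points $(\alpha,\theta,\theta',(\theta-\theta')/|\theta-\theta'|)$ with $1/2\le\alpha\le2$ and $\theta\ne\theta'$.*

(a) *The function $D_\alpha(\theta,\theta')/|\theta-\theta'|^2$ extends to a positive continuous function on $\mathcal K$, equal to $\alpha e^TJ_P(\theta)e/2$ at $(\alpha,\theta,\theta,e)$.*

(b) *It is a uniform limit of the corresponding functions for regular families obtained by grouping the observation into finitely many cells.*

(c) *There are uniformly bounded estimators $\hat\theta_m$, based on $m$ observations, such that $P_\theta(|\hat\theta_m-\theta|>\eta)\le Ce^{-c(\eta)m}$ for each $\eta>0$ and*

$$|E_\theta\hat\theta_m-E_{\theta'}\hat\theta_m-(\theta-\theta')|\le o(1)\,|\theta-\theta'|. \tag{2.1}$$

**PROOF.** Put $L=p_\theta/p_{\theta'}$ and

$$\varphi_\alpha(z)=\int_1^z(z-y)y^{\alpha-2}\,dy. \tag{2.2}$$

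By Taylor's formula $\int p_\theta^\alpha p_{\theta'}^{1-\alpha}=1+\alpha(\alpha-1)E_{\theta'}\varphi_\alpha(L)$, and $D_1=E_{\theta'}\varphi_1(L)$. For each $x$ the function $p_{\theta'}\varphi_\alpha(L)/|\theta-\theta'|^2$ extends continuously to $\mathcal K$, with value $(e\cdot\nabla p_\theta)^2/(2p_\theta)$ when $\theta'=\theta$. Since $|L-1|\le G|\theta-\theta'|$ and $L\ge1/G$, it is bounded by $G^5p_{\theta_0}$ for any fixed $\theta_0$. Dominated convergence and (iii) give (a).

For (b), take increasing finite partitions generating the $\sigma$-field of the likelihood ratios, and discard null cells. The grouped families satisfy (i) and (ii), so their functions on $\mathcal K$ are continuous. Their likelihood ratios and scores are conditional expectations of the original ones. By martingale convergence their divergences and Fisher informations increase to those of $\mathcal P$. Dini's theorem makes the convergence uniform, and then (iii) holds for all sufficiently fine partitions.

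For (c) we may therefore suppose that the sample space $\mathcal X$ is finite. The map $\theta\mapsto p_\theta\in\mathbb R^{\mathcal X}$ is an injective $C^1$ immersion of a compact convex set. Joining local left inverses by a partition of unity gives a compactly supported $C^1$ map $\psi$ with $\psi(p_\theta)=\theta$. Let $\hat\theta_m$ be the value of $\psi$ at the vector of observed frequencies. The tail bound holds because $\psi$ is Lipschitz. If $S$ is the vector of counts in $m-1$ observations and the $e_x$ are the coordinate vectors, the Jacobian of $\theta\mapsto E_\theta\hat\theta_m$ is

$$\sum_x m\,E_\theta\big[\psi((S+e_x)/m)-\psi(S/m)\big]\nabla p_\theta(x)^T .$$

This converges uniformly to $\sum_x\partial_x\psi(p_\theta)\nabla p_\theta(x)^T$, which is the identity matrix. Hence (2.1) holds. □

By (a), $0<\rho<\infty$ for regular families, and $J_Q\le\rho J_P$ as matrices.

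**THEOREM 1.** *Let $\mathcal P$ and $\mathcal Q$ have positive densities. If $\mathcal P^N\succeq\mathcal Q^n$, then $ND^P_\alpha(\theta,\theta')\ge nD^Q_\alpha(\theta,\theta')$ for all $\theta\ne\theta'$ and $0<\alpha\le2$. Hence for regular families $N(n)\ge\rho n$ for every $n$.*

**PROOF.** Let $L$ be the likelihood ratio of $\theta$ to $\theta'$ for the whole sample. Pointwise minimization gives, for $\lambda>0$,

$$\min_\delta\{R(\theta,\delta)+\lambda R(\theta',\delta)\}=|\theta-\theta'|^2\,\lambda\,E_{\theta'}\frac{L}{L+\lambda}.$$

Thus $E_{\theta'}[L/(L+\lambda)]$ is no larger for $\mathcal P^N$ than for $\mathcal Q^n$. For $0<\beta<1$ and $c_\beta=\pi^{-1}\sin\pi\beta$,

$$L^\beta=c_\beta\int_0^\infty\frac{L}{L+\lambda}\lambda^{\beta-1}d\lambda,\qquad L^{1+\beta}=c_\beta\int_0^\infty\Big(L-\frac{\lambda L}{L+\lambda}\Big)\lambda^{\beta-1}d\lambda .$$

Taking expectations and using $E_{\theta'}L=1$ proves the assertion for $\alpha=\beta$ and $\alpha=1+\beta$. The orders $1$ and $2$ follow on letting $\beta\uparrow1$. □

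**REMARK.** The minimizing rules in this proof are the constrained minimum risk rules of Brown and Low (1996). The use of such integral representations is familiar from Choi, Ruskai and Seneta (1994).

We shall also need to know what an exponentially small risk at $\theta'$ implies at $\theta$. Write $D_\alpha=D_\alpha(\theta,\theta')$ and, for $u>0$,

$$\Phi(u)=\sup_{1\le\alpha\le2}\frac{\alpha-1}\alpha(u-D_\alpha),\qquad \Psi(u)=\sup_{0<\alpha\le1}\frac{1-\alpha}\alpha(D_\alpha-u).$$

Both functions are convex and nonnegative. The first is nondecreasing and vanishes for $u\le D_1$. The second is nonincreasing and vanishes for $u\ge D_1$. Fix $\kappa>0$. Taking $\alpha$ near $1$ and using Lemma 1(a) shows that $\Phi(D_1+\kappa)$ and, when $D_1>\kappa$, $\Psi(D_1-\kappa)$ are at least some $c(\kappa)>0$. By convexity,

$$\begin{aligned}\Phi(u+\kappa)&\ge\Phi(u)+c(\kappa)&&\text{if }u\ge D_1,\\ \Psi(u-\kappa)&\ge\Psi(u)+c(\kappa)&&\text{if }\kappa<u\le D_1.\end{aligned} \tag{2.3}$$

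Let $K(T,\theta)$ be the Kullback–Leibler divergence of a distribution $T$ from $p_\theta$. Let $T_\alpha$ have density proportional to $p_\theta^\alpha p_{\theta'}^{1-\alpha}$. Expanding the divergence of $T$ from $T_\alpha$ gives, for $0<\alpha\le2$,

$$K(T,\theta)\ge\frac{\alpha-1}\alpha\big(K(T,\theta')-D_\alpha\big),\quad\text{with equality if }T=T_\alpha. \tag{2.4}$$

**PROPOSITION 1.** *Consider $n$ observations from a regular family, and let $u>0$.*

(a) *If $|\zeta|\le1$ and $E_{\theta'}|\zeta|^2\le e^{-nu}$, then $E_\theta|\zeta|\le e^{-n\Phi(u)}$.*

(b) *Let $\eta>0$ and $n\ge n_0(\eta)$. If $P_{\theta'}(A^c)\le e^{-n(u+\eta)}$, then $P_\theta(A)\ge e^{-n(\Psi(u)+\eta)}$.*

**PROOF.** For $1<\alpha\le2$ the conjugate exponent is at least $2$. Hence Hölder's inequality gives

$$E_\theta|\zeta|\le (E_{\theta'}L^\alpha)^{1/\alpha}(E_{\theta'}|\zeta|^2)^{(\alpha-1)/\alpha}\le\exp\Big\{n\frac{\alpha-1}\alpha(D_\alpha-u)\Big\}.$$

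This proves (a).

For (b), take $\alpha=1$ if $u\ge D_1$. Otherwise choose $\alpha\in(0,1)$, by continuity, so that $K(T_\alpha,\theta')=u$. In both cases $K(T_\alpha,\theta')\le u$, and $K(T_\alpha,\theta)\le\Psi(u)$ by (2.4). The density of $T_\alpha$ is at most $C(p_\theta+p_{\theta'})$, so by (ii) the variance of $\ln(p_\theta/p_{\theta'})$ under $T_\alpha$ is uniformly bounded.

Let $S$ be the event that the log likelihood ratios of $T_\alpha^n$ to $P_{\theta'}$ and to $P_\theta$ are both within $n\eta/2$ of their means under $T^n_\alpha$. For large $n$, Chebyshev's inequality gives $T_\alpha^n(S)\ge3/4$, while

$$T_\alpha^n(A^c\cap S)\le e^{n(u+\eta/2)}P_{\theta'}(A^c)\le1/4.$$

Thus $T_\alpha^n(A\cap S)\ge1/2$, and $P_\theta(A)\ge\frac12e^{-n(\Psi(u)+\eta/2)}$. □

The case $\alpha=2$ of (a) is the bound behind the Brown–Low inequality. For other uses of Hölder's inequality in this connection see Cai, Low and Zhao (2007). Part (b) is a uniform version of the testing bound of Hoeffding (1965) and Blahut (1974).

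On a finite sample space both exponents are attained by statistics which do not depend on $\theta$. Let $\hat T_n$ be the empirical distribution. It takes at most $(n+1)^{|\mathcal X|}$ values, and each value $T$ has $P_\theta$ probability between $(n+1)^{-|\mathcal X|}e^{-nK(T,\theta)}$ and $e^{-nK(T,\theta)}$; see Csiszár (1998).

**PROPOSITION 2.** *For a regular family on a finite sample space $\mathcal X$, let*

$$Z=\{K(\hat T_n,\theta')\le u\},\qquad w=\min\big\{1,\ \exp[n(K(\hat T_n,\theta')-u)/2]\big\}.$$

*Then $P_{\theta'}(Z^c)$ and $E_{\theta'}w^2$ are at most $(n+1)^{|\mathcal X|}e^{-nu}$. Moreover, uniformly in $u>0$,*

$$P_\theta(Z)\le e^{-n\Psi(u)+o(n)},\qquad E_\theta w\ge e^{-n\Phi(u)-o(n)}.$$

**PROOF.** The three upper bounds follow by summing over the values of $\hat T_n$, with (2.4) used for the third. Since $K$ is uniformly continuous, the lower bound follows if some $T$ satisfies

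$$K(T,\theta)+\tfrac12\big(u-K(T,\theta')\big)_+\le\Phi(u).$$

If $u\le D_1$, take $T_1$. If $u\ge K(T_2,\theta')$, take $T_2$. Otherwise take $T_\alpha$ with $1<\alpha<2$ and $K(T_\alpha,\theta')=u$. In each case (2.4) gives the required inequality. □

## 3. Comparison by Fisher information.

All priors below have finite support, and $B(\mathcal P^n,\pi)$ denotes the Bayes risk. We use the following form of the minimax theorem. Suppose that $\mathcal P$ has a finite sample space, that $W\subset\Theta$ is compact and convex, and that a function $h$ satisfies

$$B(\mathcal P^n,\pi)\le\int h\,d\pi\qquad\text{for every prior }\pi\text{ on }W. \tag{3.1}$$

Then some estimator with values in $W$ has risk at most $h$ on $W$. Indeed, such estimators form a compact convex set on which each $R(\theta,\cdot)$ is convex and continuous. The minimax theorem gives the claim for each finite set of points $\theta$, and compactness gives it for all of $W$.

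### A. Small parameter sets.

**THEOREM 2.** *Let $\mathcal P$ and $\mathcal Q$ be regular, with $J_P-J_Q$ positive definite on $\Theta$. There is an $\ell>0$ with the following property. For every compact convex $W\subset\Theta$ of diameter at most $\ell$, every $n$ and every estimator $\gamma$ based on $\mathcal Q^n$, there is an estimator $\delta$ based on $\mathcal P^n$, with values in $W$, such that $R(\theta,\delta)\le R(\theta,\gamma)$ on $W$.*

**PROOF.** By Lemma 1(b) we may take the sample space of $\mathcal P$ to be finite. Let $\pi$ be a prior on $W$ with mean $\bar\theta$ and covariance matrix $\Sigma$, and let $p_\pi=\int p_\theta\,d\pi$. For one observation,

$$B(\mathcal P,\pi)=\operatorname{tr}\Sigma-\int\frac{|g|^2}{p_\pi},\qquad g=\int(\theta-\bar\theta)(p_\theta-p_{\bar\theta})\,\pi(d\theta).$$

By the mean value theorem,

$$|g-\Sigma\nabla p_{\bar\theta}|\le(\operatorname{tr}\Sigma)\sup_{|\theta-\theta'|\le\ell}|\nabla p_\theta-\nabla p_{\theta'}|.$$

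Hence $|g|^2/p_\pi$ and $|\Sigma\nabla p_{\bar\theta}|^2/p_{\bar\theta}$ differ by at most $(\operatorname{tr}\Sigma)^2\omega_\ell(x)$. Here $\omega_\ell$ does not depend on $W$ or $\pi$, tends to $0$ pointwise as $\ell\to0$, and is bounded by $CG^2p_{\theta_0}$. By dominated convergence,

$$B(\mathcal P,\pi)=\operatorname{tr}\Sigma-\operatorname{tr}\big(\Sigma J_P(\bar\theta)\Sigma\big)+o(1)(\operatorname{tr}\Sigma)^2 \tag{3.2}$$

uniformly as $\ell\to0$. The same argument applies to $\mathcal Q$. Since $\operatorname{tr}(\Sigma(J_P-J_Q)\Sigma)\ge c(\operatorname{tr}\Sigma)^2$, for small $\ell$ we have $B(\mathcal P,\pi)\le B(\mathcal Q,\pi)$ for every prior on $W$.

Now replace the $n$ observations from $\mathcal Q$ one at a time by observations from $\mathcal P$. At each step apply the last inequality to the posterior given the other $n-1$ observations, which is again carried by $W$. It follows that $B(\mathcal P^n,\pi)\le B(\mathcal Q^n,\pi)$. Thus (3.1) holds with $h=R(\cdot,\gamma)$. □

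**REMARK.** For Gaussian observations, (3.2) corresponds to the formula for the derivative of the minimum mean squared error in Guo, Wu, Shamai and Verdú (2011).

### B. Risks which are not exponentially small.

**THEOREM 3.** *Under the assumptions of Theorem 2 there is an $a>0$ such that, for all large $n$ and every estimator $\gamma$ based on $\mathcal Q^n$, some estimator $\delta$ based on $\mathcal P^n$, with values in $\Theta$, satisfies*

$$R(\theta,\delta)\le\max\{R(\theta,\gamma),\,e^{-an}\}\qquad\text{for all }\theta\in\Theta. \tag{3.3}$$

**PROOF.** Again take the sample space of $\mathcal P$ to be finite. Choose an integer $b$ with $(b-1)J_P-bJ_Q$ positive definite on $\Theta$. Apply Theorem 2 to blocks of $b-1$ and $b$ observations. On any compact convex set of diameter at most $\ell$, the risk of $\gamma$ can then be matched with $(b-1)\lceil n/b\rceil$ observations. For large $n$ this leaves two further samples of size $m=\lfloor n/(3b)\rfloor$.

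Compute $\hat\theta_m$ from the first of these, and select the nearest point of a fixed finite $(\ell/8)$-net of $\Theta$. Use the matching estimator for the part of $\Theta$ within $\ell/2$ of that point. The selected set contains $\theta$ unless $|\hat\theta_m-\theta|>\ell/8$. By independence, the resulting risk is at most $R(\theta,\gamma)+Ce^{-c_1n}$ for some $c_1>0$.

Put $a=c_1/3$ and let $h$ be the right side of (3.3). For a prior $\pi$ write $H=\int h\,d\pi$ and $B=B(\mathcal P^{n-m},\pi)$. We have shown that $B\le H+Ce^{-3an}$.

The last sample removes this excess. For any prior with mean $\bar\theta$ and covariance $\Sigma$, (2.1) gives $E[(\theta-\bar\theta)\cdot\hat\theta_m]\ge\frac12\operatorname{tr}\Sigma$. On the left $\theta$ may be replaced by its posterior mean. Since $\hat\theta_m$ is bounded, Cauchy–Schwarz shows that $m$ observations reduce the Bayes risk from $\operatorname{tr}\Sigma$ by at least $c(\operatorname{tr}\Sigma)^2$. Apply this to the posterior given the first $n-m$ observations. Jensen's inequality yields

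$$B(\mathcal P^n,\pi)\le B-cB^2.$$

If $B\le H$, this is at most $H$. If $B>H$, it is at most $H+Ce^{-3an}-ce^{-2an}$, which is at most $H$ for large $n$. Thus (3.1) holds. □

**REMARK.** Let $\rho_0$ be the maximum over $\Theta$ of the largest eigenvalue of $J_P^{-1}J_Q$. Applied to blocks, Theorem 3 shows that any ratio of sample sizes above $\rho_0$ gives (3.3) for some $a>0$. Any gap between $\rho_0$ and $\rho$ is therefore due to estimators whose risk is exponentially small somewhere.

## 4. Matching all estimators.

**THEOREM 4.** *If $\mathcal P$ and $\mathcal Q$ are regular families on a compact convex set $\Theta\subset\mathbb R^k$ with nonempty interior, then $N(n)/n\to\rho$. In particular, $\mathcal P^n\succeq\mathcal Q^n$ for all large $n$ if $\rho<1$, and for no $n\ge1$ if $\rho>1$.*

The idea is as follows. An estimator can have exponentially small risk near only a bounded number of points. Around each of them there is a zone in which it is forced to be almost constant, and this zone is smaller for the better family. We use Theorem 3 outside the zones. Inside a zone we use Theorem 2, together with a small step towards a consistent estimator. The orders $\alpha<1$ control the effect of each zone on the points outside it. The orders $1<\alpha\le2$ control the gain from the step.

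**PROOF.** It is enough to show that if $\rho<1$, $0<\varepsilon<1/2$ and $m=\lceil\varepsilon n\rceil$, then

$$\mathcal P^{n+2m}\succeq\mathcal Q^{n-m}\qquad\text{for all large }n. \tag{4.1}$$

Indeed, (4.1) gives $\limsup N(n)/n\le1$ when $\rho<1$. In general, take integers with $i/j>\rho$ and apply this to blocks of $i$ observations from $\mathcal P$ and $j$ from $\mathcal Q$. Then $\limsup N(n)/n\le i/j$, and Theorem 1 supplies the lower bound.

Assume then that $\rho<1$. By Lemma 1(b) we may suppose that $\mathcal P$ has a finite sample space, so that

$$|\ln p_\theta(x)-\ln p_{\theta'}(x)|\le\Lambda|\theta-\theta'| \tag{4.2}$$

for some $\Lambda$. Rescale $\Theta$ to have diameter at most $1$. Since $J_Q\le\rho J_P$, Theorems 2 and 3 apply. Let $\ell$ and $a$ be their constants, and put $a_0=a/3$.

Let $\gamma$ be based on the first $n-m$ of $n$ observations from $\mathcal Q$. By projection we may assume that it has values in $\Theta$. Write $r(\theta)=R(\theta,\gamma)$ and $V(\theta)=E_\theta|\gamma-E_\theta\gamma|^2$. If $r$ vanishes somewhere, then $\gamma$ is almost surely constant and there is nothing to prove. Throughout, $n$ exceeds a bound which does not depend on $\gamma$ or $\theta$.

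*Step 1. Exceptional points.* Call $\theta$ *exceptional* if $E_\theta\gamma=\theta$ and $r(\theta)\le e^{-a_0n}$. By (ii), $I=\int q_\theta^2/q_{\theta'}\le1+C|\theta-\theta'|^2$. For two exceptional points, Cauchy–Schwarz gives the Chapman–Robbins (1951) bound

$$|\theta-\theta'|^2\le r(\theta')(I^n-1)\le Cn|\theta-\theta'|^2\exp\{Cn|\theta-\theta'|^2-a_0n\}.$$

Thus distinct exceptional points are at least a fixed distance $d_0>0$ apart, and their number is bounded. Denote them by $\theta_1,\dots,\theta_s$, where possibly $s=0$, and put

$$v_i=r(\theta_i)=e^{-na_i},\qquad a_i\ge a_0 .$$

Suppose that $r(\theta^*)\le2e^{-an}$. For $\theta\in\Theta$ within $n^{-1/2}$ of $\theta^*$,

$$E_\theta|\gamma-\theta^*|\le\big(I^nr(\theta^*)\big)^{1/2}\le Ce^{-an/2}.$$

Hence the continuous map $\theta\mapsto E_\theta\gamma$ sends this compact convex set into itself, and by Brouwer's theorem it has a fixed point there. At that point $r(\theta)=V(\theta)\le E_\theta|\gamma-\theta^*|^2\le Ce^{-an/2}$, so the point is exceptional.

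Fix $d>0$ with $2d\le\min(\ell,d_0)$ and $200\Lambda d\le a_0$. Call $\theta$ *remote* if $|\theta-\theta_i|>d$ for all $i$. We have just shown that

$$r(\theta)>2e^{-an}\qquad\text{for remote }\theta. \tag{4.3}$$

Next fix $\kappa>0$ so small that

$$\kappa\le\frac{a_0}{100},\qquad \frac{a_0-\kappa}\rho\ge a_0+2\kappa,\qquad 4\kappa\le\varepsilon\inf_{|\theta-\theta'|\ge d}D_1^P(\theta,\theta'). \tag{4.4}$$

The middle inequality then also holds with any $a_i$ in place of $a_0$.

*Step 2. The estimator.* The events $A_i=\{|\gamma-\theta_i|\le d/2\}$ are disjoint, and

$$Q_{\theta_i}(A_i^c)\le4v_i/d^2. \tag{4.5}$$

Let $\tilde\gamma$ equal $\gamma$ outside $\bigcup A_i$. On $\bigcup A_i$ let it equal the estimator of Lemma 1(c) computed from the last $m$ observations from $\mathcal Q$. That estimator is independent of $\gamma$ and has risk $o(1)$. If $\theta$ is remote, then $|\gamma-\theta|\ge|\theta-\theta_i|/2$ on $A_i$, and so

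$$R(\theta,\tilde\gamma)\le r(\theta)-\tfrac15\sum_i|\theta-\theta_i|^2Q_\theta(A_i).$$

Apply Theorem 3 to $(\gamma+\tilde\gamma)/2$. Its risk is at most $(r(\theta)+R(\theta,\tilde\gamma))/2$, and by (4.3) this bound exceeds $e^{-an}$ at remote points. We obtain an estimator $\delta_0$, based on the first $n$ observations from $\mathcal P$, with

$$R(\theta,\delta_0)\le r(\theta)-\tfrac1{10}\sum_i|\theta-\theta_i|^2Q_\theta(A_i)\qquad\text{for remote }\theta. \tag{4.6}$$

The average of $\gamma$ over all permutations of the $n$ observations is a $U$-statistic of degree $n-m$. It has the same mean as $\gamma$, and by Hoeffding (1948) its total variance is at most $(1-m/n)V(\theta)$. Apply Theorem 2 to this average. For each $i\ge1$ we obtain an estimator $\delta_i$, based on the first $n$ observations from $\mathcal P$, with $|\delta_i-\theta_i|\le d$ and

$$R(\theta,\delta_i)\le r(\theta)-\varepsilon V(\theta)\qquad\text{for }|\theta-\theta_i|\le d. \tag{4.7}$$

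In particular $E_{\theta_i}|\delta_i-\theta_i|^2\le v_i$.

Let $n'=n+m$. Let $\hat T_n$ and $\hat T_{n'}$ be the empirical distributions of the first $n$ and $n'$ observations from $\mathcal P$, and compute $\hat\theta_m$ from the remaining $m$. Set

$$Z_i=\{K(\hat T_n,\theta_i)\le a_i+\kappa\},$$

$$w_i=\min\Big\{1,\ \exp\Big[\tfrac12\big(n'K(\hat T_{n'},\theta_i)-n(a_i+\kappa)\big)\Big]\Big\},$$

$$\xi_i=\hat\theta_m-E_{\theta_i}\hat\theta_m,\qquad \delta_i^*=\delta_i+w_i\xi_i .$$

Note that $\xi_i$ is independent of $(\delta_i,w_i)$. Define $\delta=\delta_i^*$ if $i$ is the least index for which $Z_i$ occurs, and $\delta=\delta_0$ if none occurs. All these estimators are uniformly bounded. We shall show that $R(\theta,\delta)\le r(\theta)$ on $\Theta$.

*Step 3. The zones.* Let $K_i(\theta)=D_1^P(\theta,\theta_i)$. Write $\Phi^P,\Psi^P,\Phi^Q,\Psi^Q$ for the functions of Section 2 belonging to the pair $(\theta,\theta_i)$. From $D^Q_\alpha\le\rho D^P_\alpha$,

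$$\Psi^Q(u)\le\Psi^P(u/\rho),\qquad \Phi^Q(u)\ge\rho\,\Phi^P(u/\rho),\qquad\Phi^Q(u)\ge\Phi^P(u). \tag{4.8}$$

We claim that

$$P_\theta(Z_i)\le e^{-cn}Q_\theta(A_i)\qquad\text{if }K_i(\theta)\ge a_i+2\kappa, \tag{4.9}$$

$$Q_\theta(A_i)=1-o(1)\qquad\text{if }K_i(\theta)<a_i+2\kappa. \tag{4.10}$$

For (4.9), apply Proposition 1(b) to $\mathcal Q$, with $u=a_i-\kappa$ and a fixed $\eta<\min(\kappa,c(\kappa))/2$. By (4.5), (4.8) and (4.4),

$$Q_\theta(A_i)\ge\exp\{-n\Psi^P(a_i+2\kappa)-n\eta\}.$$

On the other hand, Proposition 2 and (2.3) give

$$P_\theta(Z_i)\le\exp\{-n\Psi^P(a_i+\kappa)+o(n)\}\le\exp\{-n\Psi^P(a_i+2\kappa)-nc(\kappa)+o(n)\}.$$

For (4.10), note that $a_i/\rho\ge a_i+3\kappa>K_i(\theta)+\kappa$, so that $\Phi^Q(a_i)\ge\rho c(\kappa)$. Proposition 1(a) then shows that $E_\theta|\gamma-\theta_i|=o(1)$. The claim is proved.

Let $F_i=Z_i^c\cup\bigcup_{j\ne i}Z_j$. This event depends only on the first $n$ observations, and outside it $\delta=\delta_i^*$. Hence

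$$R(\theta,\delta)\le R(\theta,\delta_i^*)+CP_\theta(F_i). \tag{4.11}$$

For $j\ne i$ we have $Q_{\theta_i}(A_j)\le4v_i/d^2$. In view of (4.10), it is (4.9) which applies to the point $\theta_i$ and the index $j$. Together with Proposition 2 this yields

$$P_{\theta_i}(F_i)\le e^{-cn}v_i,\qquad E_{\theta_i}w_i^2\le e^{-cn}v_i. \tag{4.12}$$

*Step 4. Points which are not remote.* Let $\theta=\theta_i+t$ with $|t|\le d$, and put $\mu=E_\theta\xi_i$. By (2.1), $t\cdot\mu\ge|t|^2/2$. By independence,

$$R(\theta,\delta_i^*)=R(\theta,\delta_i)+E_\theta w_i^2\,E_\theta|\xi_i|^2+2\mu\cdot E_\theta[w_i(\delta_i-\theta_i)]-2(t\cdot\mu)E_\theta w_i .$$

By (4.2), the likelihood ratio of $\theta$ to $\theta_i$ for the first $n'$ observations is at most $e^{2n\Lambda|t|}$. Also $w_i\ge v_i^{1/2}e^{-\kappa n/2}\ge v_i^{0.51}$ everywhere. Combining (4.7), (4.11), (4.12) and Cauchy–Schwarz gives

$$R(\theta,\delta)\le r(\theta)-\varepsilon V(\theta)-|t|^2v_i^{0.51}+Ce^{2n\Lambda|t|-cn}v_i . \tag{4.13}$$

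Suppose first that $|t|\ge v_i^{1/5}$. Then $|t|^2v_i^{0.51}\ge v_i^{0.91}$, while by the choice of $d$ the last term is at most $Cv_i^{0.99}$. Since $v_i\le e^{-a_0n}$, we get $R(\theta,\delta)\le r(\theta)$.

Suppose next that $|t|<v_i^{1/5}$. The last term of (4.13) is now $o(v_i)$, so it suffices to show that $V(\theta)\ge v_i/2$. Let $L$ be the likelihood ratio of $Q_\theta$ to $Q_{\theta_i}$ for $n$ observations. Each of its factors is within $C|t|$ of $1$ in $L^6(Q_{\theta_i})$, by (ii). Independence therefore gives

$$\|L-1\|_6\le(1+C|t|)^n-1\le Cn|t|.$$

The variable $\zeta=\gamma-\theta_i$ satisfies $|\zeta|\le1$, $E_{\theta_i}\zeta=0$ and $E_{\theta_i}|\zeta|^2=v_i$. By Hölder's inequality,

$$\big|E_\theta|\zeta|^2-v_i\big|\le Cn|t|v_i^{5/6}=o(v_i),\qquad |E_\theta\zeta|\le Cn|t|v_i^{1/2}=o(v_i^{1/2}).$$

Thus $V(\theta)=v_i(1+o(1))$, as required.

*Step 5. Remote points.* If $K_i(\theta)\ge a_i+2\kappa$ for every $i$, then (4.6) and (4.9) give

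$$R(\theta,\delta)\le R(\theta,\delta_0)+C\sum_iP_\theta(Z_i)\le r(\theta).$$

Otherwise $K_i(\theta)<a_i+2\kappa$ for some $i$. This index is unique, by (4.10) and the disjointness of the $A_j$. Put $t=\theta-\theta_i$. By Lemma 1(c) and (4.4),

$$E_\theta|\xi_i-t|^2=o(1),\qquad mK_i(\theta)\ge4\kappa n. \tag{4.14}$$

Two cases remain.

Suppose that $K_i(\theta)>a_i-\kappa$. Since $K_i(\theta)\le\Lambda|t|$, we have $|t|\ge a_0/(2\Lambda)\ge100d$. Also $n'K_i(\theta)\ge n(a_i+3\kappa)$, so by the law of large numbers $w_i=1$ with probability $1-o(1)$. It follows that $R(\theta,\delta_i^*)\le d^2+o(1)$. By (4.9), $P_\theta(Z_j)=o(1)$ for $j\ne i$. Hence (4.6) and (4.10) give

$$R(\theta,\delta)\le R(\theta,\delta_0)+R(\theta,\delta_i^*)+o(1)\le r(\theta)-\tfrac1{10}|t|^2+d^2+o(1)\le r(\theta).$$

Finally suppose that $K_i(\theta)\le a_i-\kappa$, and put $H=\exp\{-n\Phi^P(a_i)\}$. By Proposition 1(a), (4.8) and (4.12), each of $E_\theta|\gamma-\theta_i|$, $E_\theta|\delta_i-\theta_i|$ and $P_\theta(F_i)$ is at most $H$. The first of these bounds gives

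$$r(\theta)\ge|t|^2-2H. \tag{4.15}$$

The other two, with (4.11), (4.14) and $w_i^2\le w_i$, give

$$R(\theta,\delta)\le E_\theta|w_i\xi_i-t|^2+CH\le|t|^2-\tfrac12d^2E_\theta w_i+CH. \tag{4.16}$$

For $\alpha\ge1$ we have $mD_\alpha^P(\theta,\theta_i)\ge4\kappa n$. Therefore, using (2.3) for the second inequality,

$$n'\Phi^P\big(n(a_i+\kappa)/n'\big)\le n\Phi^P(a_i-\kappa)\le n\Phi^P(a_i)-nc(\kappa).$$

Proposition 2, applied to $n'$ observations, now shows that $E_\theta w_i\ge e^{cn}H$. Comparing (4.15) and (4.16) gives $R(\theta,\delta)\le r(\theta)$. This proves (4.1). □

## 5. Applications.

The following examples show that both ends of the range of orders in (1.2) are needed.

### A. Poisson and normal observations.

Let $\Theta=[1,b]$ with $b>1$. Let $\mathcal Q$ be the Poisson family with mean $\theta$, and let $\mathcal P$ be its variance stabilized approximation $N(2\sqrt\theta,1)$. Both are regular and have Fisher information $1/\theta$. With $z=\theta/\theta'$ and $\varphi_\alpha$ as in (2.2),

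$$D_\alpha^Q(\theta,\theta')=\alpha\theta'\varphi_\alpha(z),\qquad D_\alpha^P(\theta,\theta')=\alpha\theta'\varphi_{1/2}(z).$$

By (2.2), $\varphi_\alpha(z)$ is monotone in $\alpha$ for each $z$. The ratio of the divergences therefore moves monotonically from $1$ at $\alpha=1/2$ to $(1+\sqrt z)^2/4$ at $\alpha=2$. By Theorem 4, matching all estimators asymptotically takes

$$\frac{(1+\sqrt b)^2}4\ \text{ normal observations per Poisson observation,}$$

$$\frac{4b}{(1+\sqrt b)^2}\ \text{ Poisson observations per normal observation.}$$

For $b=9$ these numbers are $4$ and $9/4$. In both directions the answer is a ratio of values of $\ln I$.

As $\alpha\to\infty$ the normal divergence grows linearly. The Poisson divergence grows exponentially if $z>1$ and remains bounded if $z<1$. Hence Blackwell dominance fails in both directions for all sample sizes.

### B. Missing observations.

Let $\mathcal Q$ be the family $N(\theta,1)$ on an interval of length $\Delta$. In $\mathcal P$ each such observation is lost, independently, with probability $1/2$. The ratio of Fisher informations is $2$. With $x=\alpha(\alpha-1)(\theta-\theta')^2/2$,

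$$\frac{D_\alpha^P(\theta,\theta')}{D_\alpha^Q(\theta,\theta')}=\frac1x\ln\frac{1+e^x}2,\qquad -\frac{\Delta^2}8\le x\le\Delta^2 .$$

This is strictly increasing in $x$ and tends to $1/2$ as $x\to0$. Hence

$$\rho=\frac{\Delta^2/8}{\ln2-\ln(1+e^{-\Delta^2/8})}>2,$$

and the supremum is attained only at $\alpha=1/2$. Thus $I$ alone does not always determine the efficiency.

## 6. Finite parameter sets.

When $\Theta$ is finite the proof simplifies, and finiteness of $I$ is the only moment condition needed.

**THEOREM 5.** *Let $\Theta\subset\mathbb R^k$ be finite, with at least two points. Suppose that in each of $\mathcal P$ and $\mathcal Q$ the densities are positive, the distributions are distinct and $D_2(\theta,\theta')<\infty$ for all $\theta,\theta'$. Then $N(n)\ge\rho n$ for every $n$, and $N(n)/n\to\rho$.*

**PROOF.** Theorem 1 gives the lower bound. There are finitely many divergences, each positive and continuous in $\alpha\in[1/2,2]$. Thus $0<\rho<\infty$, (2.3) holds, and the grouping argument of Lemma 1(b) is unchanged.

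In Lemma 1(c), let $\hat\theta_m$ be the parameter point whose cell probabilities are nearest to the observed frequencies. It errs with exponentially small probability. This gives (2.1), and it also gives the conclusion of Theorem 3 with $\delta=\hat\theta_n$. In Proposition 1(b) the variance is bounded because $(\ln z)^2\le z+1/z$. Proposition 1(a) and Proposition 2 need no change.

Now follow the proof of Theorem 4, with $\gamma$ projected on the convex hull of $\Theta$. Call $\theta$ exceptional if $r(\theta)\le e^{-a_0n}$, and let $\ell=d_0$ be the least distance between points of $\Theta$. The remote points are then exactly those which are not exceptional, so (4.3) holds. Take $\delta_i\equiv\theta_i$ in Step 2. Inequality (4.7) is not needed, because Step 4 now concerns only $\theta=\theta_i$. There (4.11) and (4.12) give $R(\theta_i,\delta)\le Ce^{-cn}v_i\le r(\theta_i)$. Steps 3 and 5 are unchanged. □

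**REMARK.** For two parameter points, (1.1) compares the entire constrained minimum risk curves of the two samples. By the $\chi^2$ characterization in Makur and Polyanskiy (2018), it is then the "less noisy" order of Körner and Marton (1977). Theorem 5 therefore also gives the large sample rate for that order between binary input channels which satisfy its assumptions.
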